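# The Exact Trade-off between Tolerance and Error in Boosting for Euclidean Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** A weak learner predicts labels in $[0,1]^m$ within Euclidean distance $\Delta$, except on a fraction $\epsilon$ of the weighted sample. For every $c\ge1$ we determine when, and at what exponential rate, boosting can reduce the training error at tolerance $c\Delta$. The threshold is $\epsilon<1/k$, where $k=\min\{m+1,\lceil c/\sqrt{c^2-1}\,\rceil\}$, and the exponent per round is the relative entropy $\mathrm{KL}(1/k\,\|\,\epsilon)$. For $\Delta\le 1/(4c)$, both are optimal among boosters whose output is a function of the weak predictions.

## 1 Introduction

A boosting algorithm runs a weak learner on successive reweightings of a sample and merges the resulting hypotheses. In regression, a prediction can be counted as correct when it lies within a tolerance $\Delta$ of the label. Merging may then enlarge the tolerance to $c\Delta$, so the factor $c$ matters as well as the error.

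Bertoni, Campadelli and Parodi [1] extended AdaBoost [2] to labels in $[0,1]^m$. Their algorithm AdaBoost-RΔ obtains $c=2$, in any norm, from weak errors below $1/2$. Kégl [3] obtained $c=1$ for $m=1$ with the weighted median. In higher dimension and for the Euclidean norm, put $\rho=c/\sqrt{c^2-1}$. The closest results are the following.

- Qian and Ge [4] boost with the geometric median and ask about other aggregation rules. With Minsker's estimate [5], their method reaches the factor $c$ from weak errors below $1/(\rho+1)$.
- The ball inflation theorem of Milentijević and Schmid [6], proved for distributed agreement, can be applied to weak errors below $1/\lceil\rho^2\rceil$.
- Helly's theorem gives $c=1$ from weak errors below $1/(m+1)$.

We show that the exact Euclidean threshold is $1/k$, where $k=\min\{m+1,\lceil\rho\rceil\}$. It exceeds all three values above whenever $1<c<\sqrt2$ and $m\ge\lceil\rho\rceil$. In particular, the best factor is a step function of the weak error. For every $c$ and $m$ we also find the best exponential rate of the training error. The algorithm is analysed in Theorem 2. The matching lower bounds, in Theorem 3, hold for $\Delta\le1/(4c)$ and for boosters that output a function of the weak predictions.

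The main new tool is an integrality lemma. It says that the local maxima of a certain extremal problem on the sphere have values that are reciprocals of integers.

## 2 Preliminary definitions and results

Let $S=\langle(x_1,y_1),\dots,(x_N,y_N)\rangle$ be a sample in $X\times[0,1]^m$ and let $D$ be a distribution on it. The error of $h:X\to[0,1]^m$ at tolerance $r$ is
$$\mathrm{err}_D^{\,r}(h)=\sum_{i:\ \|h(x_i)-y_i\|>r}D(i).$$

In round $t$, AdaBoost-RΔ forms a distribution $p^{(t)}$ and receives a hypothesis $h_t$ with error $\epsilon_t=\mathrm{err}^{\Delta}_{p^{(t)}}(h_t)$. It predicts the center of a ball of radius $\Delta$ that contains the greatest weight of weak predictions.

**Theorem 1 (Bertoni–Campadelli–Parodi).** *In any norm, if all $\epsilon_t<1/2$, the output $h_f$ of AdaBoost-RΔ satisfies*
$$\mathrm{err}_D^{2\Delta}(h_f)\le\prod_{t=1}^T2\sqrt{\epsilon_t(1-\epsilon_t)}.$$

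From now on the norm is Euclidean unless stated otherwise. For $2\le k\le m+1$ define
$$c_k=\begin{cases}k/\sqrt{k^2-1}&k\le m,\\ 1&k=m+1,\end{cases}\qquad Z_k(\epsilon)=k\,\epsilon^{1/k}\Big(\frac{1-\epsilon}{k-1}\Big)^{1-1/k}.$$
The function $Z_k(\epsilon)=e^{-\mathrm{KL}(1/k\|\epsilon)}$ increases from $0$ to $1$ on $[0,1/k]$. For $c\ge1$, let $k(c)$ be the least $k$ with $c_k\le c$. Thus $k(c)=\min\{m+1,\lceil\rho\rceil\}$, with $\rho=\infty$ when $c=1$.

Besides the theorems of Helly and Carathéodory, we use Gordan's theorem: if finitely many linear forms cannot be made simultaneously positive, then some nontrivial nonnegative combination of them is zero.

## 3 The algorithm AdaBoost-RΔ(k)

Let $z_1,\dots,z_T\in[0,1]^m$ carry positive weights $\alpha_t$. Call $J\subseteq\{1,\dots,T\}$ *heavy* if $\sum_{t\notin J}\alpha_t<\frac1k\sum_t\alpha_t$, and put
$$r(y)=\min_{J\text{ heavy}}\ \max_{t\in J}\|z_t-y\|.$$
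A *center of order $k$* is a point $v\in[0,1]^m$ such that
$$\|v-y\|\le c_k\,r(y)\qquad\text{for all }y\in[0,1]^m.\tag{1}$$
This definition does not involve $\Delta$.

**Proposition 1.** *For $2\le k\le m+1$, a center of order $k$ exists. For $k=m+1$ this holds in any norm.*

The proof is in Section 4. The centers form a compact convex set, so we may always select the one of least Euclidean length. The reweighting below is the standard one for a prescribed margin [7], also used in [3, 4].

**Algorithm AdaBoost-RΔ(k)**

**Input:** a sample $S$, a distribution $D$, a learner $\mathcal A$, a tolerance $\Delta$, and integers $T$ and $k$ with $2\le k\le m+1$.

**Initialize** $w_i^{(1)}=D(i)$.

**Do for** $t=1,\dots,T$:

1. Normalize $w^{(t)}$ to a distribution $p^{(t)}$ and obtain $h_t$ by running $\mathcal A$ on it.
2. Let $M_{it}=1$ if $\|h_t(x_i)-y_i\|>\Delta$, and $M_{it}=0$ otherwise.
3. Compute $\epsilon_t=\sum_ip_i^{(t)}M_{it}$. If $\epsilon_t=0$, return $h_t$. If $\epsilon_t\ge1/k$, discard $h_t$ and leave the loop.
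4. Set $\alpha_t=\ln\dfrac{1-\epsilon_t}{(k-1)\epsilon_t}$.
5. Set $w_i^{(t+1)}=w_i^{(t)}e^{\alpha_tM_{it}}$.

**Output** $h_f$, where $h_f(x)$ is a center of order $k$ of the points $h_t(x)$ with weights $\alpha_t$.

**Theorem 2.** *Let $c\ge1$ and $k=k(c)$. If the norm is Euclidean and $0<\epsilon_t<1/k$ for all $t$, the output of AdaBoost-RΔ(k) satisfies*
$$\mathrm{err}_D^{c\Delta}(h_f)\le\prod_{t=1}^TZ_k(\epsilon_t).$$
*When $k=m+1$, the same holds in any norm.*

*Proof.* Suppose $\|h_f(x_i)-y_i\|>c\Delta$. By (1), $r(y_i)>\Delta$, so $\{t:M_{it}=0\}$ is not heavy. This means $\sum_t\alpha_t(M_{it}-1/k)\ge0$. Therefore
$$\mathrm{err}_D^{c\Delta}(h_f)\le\sum_iD(i)\,e^{\sum_t\alpha_t(M_{it}-1/k)}=e^{-\sum_t\alpha_t/k}\sum_iw_i^{(T+1)}.$$
Round $t$ multiplies the total weight by $1-\epsilon_t+\epsilon_te^{\alpha_t}=k(1-\epsilon_t)/(k-1)$. The product of this number and $e^{-\alpha_t/k}$ is $Z_k(\epsilon_t)$. □

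For $k=2$ the right side is that of Theorem 1, and the Euclidean tolerance drops from $2\Delta$ to at most $2\Delta/\sqrt3$. The following steps have factors $3/\sqrt8,\ 4/\sqrt{15},\dots$, until the factor becomes $1$ at $k=m+1$.

## 4 Existence of centers

We prove the integrality lemma, deduce a statement on spherical caps, and then prove Proposition 1.

**Lemma 1.** *Let $V$ be a Euclidean space of dimension $n-1$, let $q\le n$, and let $\Gamma\subseteq\{1,\dots,n\}\times\{1,\dots,q\}$. Consider maximizing $s$ over $e_1,\dots,e_n,u_1,\dots,u_q\in V$ subject to*
$$\|e_i\|\le1,\qquad\|u_t\|\le1,\qquad\langle e_i,u_t\rangle\ge s\quad\text{for }(i,t)\in\Gamma.$$
*Suppose that at a local maximum $0<s<1$ and the $e_i$ are the vertices of a simplex with $0$ in its interior. Then $1/s$ is an integer.*

*Proof.* Put $\kappa=1+1/s$. We construct a matrix of trace $\kappa$ and split it into blocks of trace $1$ or $2$.

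*Step 1: multipliers.* Write the constraints as $f_j\ge0$, where $f_j$ is one of $(1-\|e_i\|^2)/2$, $(1-\|u_t\|^2)/2$ and $\langle e_i,u_t\rangle-s$. Call a direction $d=(\dot e,\dot u,0)$ *tangent* if $\nabla f_j\cdot d=0$ for every active constraint. For such a $d$, no pair $(v,\theta)$ satisfies
$$\theta>0,\qquad\nabla s\cdot v>0,\qquad\nabla f_j\cdot v+\tfrac\theta2f_j''(d,d)>0\quad(j\text{ active}).$$
Otherwise the displacement $\tau d+\tau^2v/\theta$ would give a better feasible point for small $\tau$.

By Gordan's theorem there are nonnegative $\gamma_0,\gamma',\gamma_j$, not all zero, with
$$\gamma_0\nabla s+\sum_{j\text{ active}}\gamma_j\nabla f_j=0,\qquad\gamma'+\tfrac12\sum_{j\text{ active}}\gamma_jf_j''(d,d)=0.$$
Let $\pi_{it}$ be the multiplier of the pair $(i,t)$, taken to be zero unless the pair is in $\Gamma$ and active. The $s$-coordinate gives $\gamma_0=\sum\pi_{it}$. If this were zero, all the multipliers would vanish. So we may take $\sum\pi_{it}=1$.

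Put $\lambda_i=\sum_t\pi_{it}$ and $\omega_t=\sum_i\pi_{it}$. Taking the inner product of the $e_i$-coordinate of the first equation with $e_i$ shows that the multiplier of $\|e_i\|\le1$ is $s\lambda_i$. Likewise, that of $\|u_t\|\le1$ is $s\omega_t$. Hence
$$\sum_t\pi_{it}u_t=s\lambda_ie_i,\qquad\sum_i\pi_{it}e_i=s\omega_tu_t,\tag{2}$$
$$Q(d):=\sum_{i,t}\pi_{it}\langle\dot e_i,\dot u_t\rangle-\frac s2\sum_i\lambda_i\|\dot e_i\|^2-\frac s2\sum_t\omega_t\|\dot u_t\|^2\le0.\tag{3}$$

Such a $\pi$ exists because $d=0$ is tangent. We check that it does not depend on $d$. Summing (2) and using $s<1$ gives $\sum\lambda_ie_i=\sum\omega_tu_t=0$. So $\lambda$ is the vector of barycentric coordinates of $0$, and it is positive.

By (2), the $u_t$ with $\omega_t>0$ span $V$. They are linearly dependent, so there are at least $n$ of them. Thus $q=n$, all $\omega_t>0$, and $\omega$ is their unique normalized linear dependence. Finally, the numbers $\pi_{it}/\omega_t$ are the barycentric coordinates of $su_t$. So $\pi$ is unique, and (3) holds with this one $\pi$ for every tangent $d$. All $e_i$ and $u_t$ are unit vectors, since their multipliers are positive.

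*Step 2: an orthogonal matrix.* Identify $V$ with $\mathbb R^{n-1}$. Let $a=(\sqrt{\lambda_i})_i$ and $b=(\sqrt{\omega_t})_t$. Let $E$ and $U$ be the $n\times(n-1)$ matrices with rows $a_ie_i^\top$ and $b_tu_t^\top$. Their column spaces are $a^\perp$ and $b^\perp$. Define
$$K_{it}=\frac{\pi_{it}}{a_ib_t},\qquad O=\kappa ab^\top-\frac1sK,\qquad F=ab^\top-\frac1sEU^\top.$$
We have $Kb=a$ and $K^\top a=b$, and (2) says $KU=sE$ and $K^\top E=sU$. It follows that
$$Ob=a,\qquad O^\top a=b,\qquad OU=-E,\qquad O^\top E=-U,$$
so $O$ is orthogonal. Since $F_{it}=a_ib_t(1-\langle e_i,u_t\rangle/s)$ and $\pi$ is supported on active pairs,
$$F_{it}\ne0\ \Longrightarrow\ O_{it}=\kappa a_ib_t.\tag{4}$$

Put $P=FO^\top$. Then
$$P=aa^\top+\frac1sEE^\top,\qquad O^\top PO=bb^\top+\frac1sUU^\top.$$
Thus $P$ is positive definite and $Pa=a$. These two matrices have diagonal entries $\kappa a_i^2$ and $\kappa b_t^2$ respectively. In particular $\operatorname{tr}P=\kappa$. From $PE=E(E^\top E)/s$ we also get
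$$E^\top P^{-1}E=s\,\mathrm{Id}.\tag{5}$$

*Step 3: a trace identity.* Let $\xi$ be a unit eigenvector of $P$ with eigenvalue $\sigma$. Set
$$\eta=O^\top\xi,\qquad G=\operatorname{diag}(\xi_i/a_i),\qquad G'=\operatorname{diag}(\eta_t/b_t),\qquad H=OG'O^\top.$$
Then $Ga=Ha=\xi$. The diagonal entries found in Step 2 give $\operatorname{tr}(GPG)=\operatorname{tr}(HPH)=\kappa$. By (4),
$$\operatorname{tr}(GPH)=\operatorname{tr}(GFG'O^\top)=\sum_{i,t}\frac{\xi_i\eta_t}{a_ib_t}F_{it}O_{it}=\kappa\,\xi^\top F\eta=\kappa\sigma.$$
Consequently
$$\operatorname{tr}\big((G\pm H)P(G\pm H)\big)=2\kappa(1\pm\sigma).\tag{6}$$
The minus sign shows that $\sigma\le1$, and that $\sigma=1$ forces $G=H$.

*Step 4: blocks.* Join row $i$ to column $t$ when $O_{it}\ne0$. By (4), $P=FO^\top$ is block diagonal along the row sets of the connected components of this graph. Fix such a row set $I$. The vector $a_I$, equal to $a$ on $I$ and zero elsewhere, is an eigenvector with eigenvalue $1$.

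This eigenvalue is simple within the block. Indeed, if $\xi$ is supported on $I$ and $\sigma=1$, then $GO=OG'$. So $\xi_i/a_i=\eta_t/b_t$ along every edge, and $\xi$ is a multiple of $a_I$.

If $|I|=1$, the block has trace $1$. Suppose $|I|\ge2$. Let $\sigma\in(0,1)$ be the least eigenvalue of the block, and take a corresponding $\xi$ supported on $I$. The symmetric matrix $C=G+H$ vanishes outside $I\times I$, and
$$Ca_I=2\xi,\qquad\operatorname{tr}(CPC)=2\kappa(1+\sigma).\tag{7}$$

*Step 5: a tangent direction.* The columns of $HP-\sigma PG$ and of $GP-\sigma PH$ are orthogonal to $a$. So there are $n\times(n-1)$ matrices $A,B$ with
$$EA^\top=HP-\sigma PG,\qquad EB^\top=GP-\sigma PH.$$
Define $d$ by letting $a_i\dot e_i^\top$ be the rows of $\dot E=A$, and $b_t\dot u_t^\top$ the rows of $\dot U=O^\top B$. Then
$$\dot EU^\top=\sigma GF-FG',\qquad E\dot U^\top=GF-\sigma FG'.$$
Both matrices vanish wherever $F$ does. Hence $\langle\dot e_i,u_t\rangle=\langle e_i,\dot u_t\rangle=0$ for all active pairs. By (2), also $\langle\dot e_i,e_i\rangle=\langle\dot u_t,u_t\rangle=0$. So $d$ is tangent.

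Substituting $K=s\kappa ab^\top-sO$ in (3) gives, with the Frobenius norm,
$$Q(d)=s\kappa\langle A^\top a,B^\top a\rangle-\frac s2\|A+B\|_{\mathrm F}^2.$$
We have $EA^\top a=EB^\top a=(1-\sigma^2)\xi$ and $E(A+B)^\top=CP-\sigma PC$. Using (5), and then (7),
$$\begin{aligned}2Q(d)&=\frac{2\kappa(1-\sigma^2)^2}{\sigma}-\operatorname{tr}(PCP^{-1}CP)+(2\sigma-\sigma^2)\operatorname{tr}(CPC)\\&=\Big(\sigma+\frac1\sigma-1\Big)\operatorname{tr}(CPC)-\operatorname{tr}(PCP^{-1}CP).\end{aligned}$$

*Step 6: the trace of the block.* Write $C$ in an orthonormal eigenbasis of the block whose first vector is $a_I/\|a_I\|$. Let $\sigma_j\in[\sigma,1]$ be the eigenvalues. Symmetrizing the last formula in the two indices yields
$$4Q(d)=\sum_{j,l}C_{jl}^2\,(\sigma_j+\sigma_l)\Big[\sigma+\frac1\sigma-\frac{\sigma_j}{\sigma_l}-\frac{\sigma_l}{\sigma_j}\Big].$$
Every bracket is nonnegative, and it vanishes only if $\{\sigma_j,\sigma_l\}=\{1,\sigma\}$. But $Q(d)\le0$. So $C_{jl}\neq0$ only when one index is the first and the other has eigenvalue $\sigma$. Therefore
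$$\operatorname{tr}(CPC)=(1+\sigma)\frac{\|Ca_I\|^2}{\|a_I\|^2}=\frac{4(1+\sigma)}{\|a_I\|^2}.$$
Comparing with (7), the trace $\kappa\|a_I\|^2$ of the block equals $2$. Summing over the blocks shows that $\kappa$ is an integer. □

**Lemma 2.** *Let $k\ge2$ be an integer. Let $e_1,\dots,e_n$ be Euclidean unit vectors whose convex hull contains $0$. Let $u_1,\dots,u_q$ have norm at most $1$, and let $\mu$ be a probability distribution on $\{1,\dots,q\}$. If*
$$\mu\{t:\langle e_i,u_t\rangle<s\}<1/k\qquad\text{for every }i,$$
*then $s\le1/k$.*

*Proof.* Take a counterexample, so that $s>1/k$, with $n$ minimal.

We may assume $q\le n$. To see this, consider the $0$–$1$ matrix recording the pairs with $\langle e_i,u_t\rangle<s$. It has no zero column, because $0$ is in the convex hull of the $e_i$. If $q>n$, it has a nonzero kernel vector with nonnegative coordinate sum, and this vector must have a negative coordinate. Move $\mu$ along it until a weight vanishes, delete that index, and normalize. None of the probabilities in the hypothesis increases. Repeat until $q\le n$.

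Fix $\mu$ and $\Gamma=\{(i,t):\langle e_i,u_t\rangle\ge s\}$. By compactness, we can maximize $s$ over configurations with unit $e_i$ whose convex hull contains $0$, with $\|u_t\|\le1$, and with $\langle e_i,u_t\rangle\ge s$ on $\Gamma$. The maximizer is again a counterexample.

By minimality of $n$, no proper subfamily of its $e_i$ has $0$ in its convex hull. By Carathéodory's theorem, the $e_i$ form a simplex with $0$ in its interior, within their span $V$ of dimension $n-1$. Project the $u_t$ onto $V$.

The result is a local maximum of the problem in Lemma 1. Indeed, after a small feasible perturbation in $V$, the simplex still contains $0$. Normalizing its vertices preserves this property and does not decrease the constrained inner products.

Also $s<1$. Since $2/k\le1$, any two indices $i$ have a common neighbour in $\Gamma$, so $s=1$ would make all $e_i$ equal. Lemma 1 now shows that $1/s$ is an integer.

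Write $0=\sum\lambda_ie_i$ with $\lambda$ a probability vector, and let $\ell_t=\lambda\{i:\langle e_i,u_t\rangle<s\}$. Then
$$0=\sum_i\lambda_i\langle e_i,u_t\rangle\ge s(1-\ell_t)-\ell_t.$$
Hence $s/(1+s)\le\sum_t\mu_t\ell_t<1/k$, that is, $1/s>k-1$. By integrality $1/s\ge k$, a contradiction. □

The last averaging step alone gives $s<1/(k-1)$, which corresponds to Minsker's constant [5]. Lemma 1 supplies the improvement. The next proof combines the angle estimate of [5] with the balancing of farthest points familiar from Jung's theorem, used with unequal radii in [6].

*Proof of Proposition 1.* The case $k=m+1$ is the classical centerpoint argument. Any $m+1$ heavy sets share an index. By Helly's theorem, some $v$ lies in $\operatorname{conv}\{z_t:t\in J\}$ for every heavy $J$. Convexity of the norm gives (1).

Let $k\le m$. It suffices to find $v\in\mathbb R^m$ satisfying the inequality in (1) for all $y\in\mathbb R^m$, and then project it onto the cube. By compactness of balls, it is enough to show that for finitely many points $y_i$ and numbers $r_i>r(y_i)$,
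$$R:=\min_v\max_i\frac{\|v-y_i\|}{r_i}\le c_k.$$

Assume $R>1$. Let $v$ be a minimizer and keep only the indices that attain the maximum. The unit vectors $e_i=(y_i-v)/\|y_i-v\|$ have $0$ in their convex hull, since otherwise a small move of $v$ would lower the maximum.

Let $L_t=\|z_t-v\|$ and $u_t=(z_t-v)/L_t$, with $u_t=0$ if $L_t=0$. If $\|z_t-y_i\|\le r_i$, then $L_t>0$ and
$$\langle e_i,u_t\rangle\ge\frac{L_t^2+(R^2-1)r_i^2}{2L_tRr_i}\ge\sqrt{1-R^{-2}}.$$
For each $i$ this holds on a heavy set of indices $t$. Lemma 2, with $\mu$ proportional to $\alpha$, gives $\sqrt{1-R^{-2}}\le1/k$. This is $R\le c_k$. □

## 5 Optimality and comparison

A *$T$-round booster* adaptively submits $T$ distributions on the sample and receives hypotheses $h_1,\dots,h_T$. It outputs $h_f(x)=\Phi(h_1(x),\dots,h_T(x))$. It may be randomized, and $\Phi$ may depend arbitrarily on the sample and on the whole run. The algorithms of [1, 3, 4] and AdaBoost-RΔ(k) have this form.

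A weak learner has *level $\epsilon$* if it answers every distribution $p$ with a hypothesis $h$ satisfying $\mathrm{err}_p^\Delta(h)\le\epsilon$.

**Theorem 3.** *Let the norm be Euclidean, $X$ infinite, $c\ge1$, $k=k(c)$ and $0<\Delta\le1/(4c)$. Let $D$ be uniform on the sample.*

*(a) There are a sample and a weak learner of level $1/k$ for which every booster has $\mathrm{err}_D^{c\Delta}(h_f)\ge1/k$, whatever the number of rounds.*

*(b) Let $0<\epsilon<1/k$ and let $T$ be a multiple of $k$. There are a sample and a randomized weak learner of level $\epsilon$ for which every $T$-round booster has, with probability at least $1/2$,*
$$\mathrm{err}_D^{c\Delta}(h_f)\ge\frac{Z_k(\epsilon)^T}{4k(T+1)^{k-1}}.$$

Part (a) uses constant hypotheses, the usual obstruction to boosting (see [8]). Part (b) adapts Freund's weak learner with independent random errors [9].

*Proof.* We first choose labels $\bar y_1,\dots,\bar y_k$ and points $\bar z_1,\dots,\bar z_k$ in the cube such that:

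- $\|\bar z_j-\bar y_l\|\le\Delta$ whenever $j\ne l$;
- every point of $\mathbb R^m$ is farther than $c\Delta$ from some label.

For $k=2$, take two labels at distance $4c\Delta$, with $\bar z_1=\bar y_2$ and $\bar z_2=\bar y_1$.

For $k\ge3$, take the vertices of a regular $(k-1)$-simplex of circumradius $c_{k-1}\Delta$, centered in the cube. It fits because $k-1\le m$ and $c_{k-1}\Delta<1/2$. Since $c_{k-1}>c$, the second property holds. Let $\bar z_j$ be the centroid of the facet opposite $\bar y_j$. Its distance from the vertices of that facet is $c_{k-1}\Delta\sqrt{1-(k-1)^{-2}}=\Delta$.

The sample consists of $kL$ distinct inputs, $L$ with each label.

(a) The learner returns the constant $\bar z_j$, where $\bar y_j$ is a label of least weight. Then $h_f$ is constant, and it fails on all examples of some label.

(b) Choose $\epsilon'<\epsilon$ with $Z_k(\epsilon')^T\ge Z_k(\epsilon)^T/2$, and put $\delta=(\epsilon-\epsilon')^2/(4T)$. Draw independent symbols $j(i,t)\in\{1,\dots,k\}$. The symbol $j(i,t)$ equals the index of the label $y_i$ with probability $\epsilon'$, and each other value with probability $(1-\epsilon')/(k-1)$.

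In round $t$ the learner sets $h_t(x_i)=y_i$ if $p_i^{(t)}>\delta$, and $h_t(x_i)=\bar z_{j(i,t)}$ otherwise. If this hypothesis has error above $\epsilon$, the learner returns the exact labels instead. So it has level $\epsilon$.

Given the past, the error of the first hypothesis is bounded by a sum of independent variables with total mean at most $\epsilon'$ and total variance at most $\delta$. By Chebyshev's inequality and a union bound, a replacement occurs in some round with probability at most $1/4$. Moreover, at most $T/\delta$ examples ever have weight above $\delta$.

Call a word in $\{1,\dots,k\}^T$ *balanced* if each symbol occurs $T/k$ times. The number of balanced words is the largest multinomial coefficient, so it is at least $k^T/(T+1)^{k-1}$. An example receives a given balanced word with probability $\phi=(Z_k(\epsilon')/k)^T$, whatever its label.

For large $L$, the law of large numbers gives the following with probability at least $3/4$: for every label and every balanced word, at least $L\phi/2+T/\delta$ examples have that label and that word. At least $L\phi/2$ of them never have weight above $\delta$.

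With probability at least $1/2$, this happens and no replacement occurs. Examples that share a word and never have weight above $\delta$ then receive the same final prediction. That prediction is wrong for some label. Summing over the balanced words,
$$\mathrm{err}_D^{c\Delta}(h_f)\ge\frac{k^T}{(T+1)^{k-1}}\cdot\frac{\phi}{2k}\ge\frac{Z_k(\epsilon)^T}{4k(T+1)^{k-1}}.\qquad\square$$

For a learner of level $\epsilon<1/k$, Theorem 2 gives error at most $Z_k(\epsilon)^T$. So under the assumptions of Theorem 3, the threshold $1/k(c)$ is exact and the error bound is optimal up to a polynomial factor in $T$. Table 1 compares the thresholds.

| Factor $c$ | Ball inflation [6] | Geometric median [4, 5] | Theorems 2 and 3 |
|---|---|---|---|
| 1.20 | 1/4 | 0.356 | **1/2** |
| 1.07 | 1/8 | 0.262 | **1/3** |
| 1.04 | 1/14 | 0.215 | **1/4** |
| 1.01 | 1/51 | 0.123 | **1/8** |

**Table 1.** Weak error below which the Euclidean tolerance $c\Delta$ is reached, for $m\ge8$.

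These results concern the training error and the number of calls to the weak learner. The geometric median can be approximated efficiently, whereas we make no claim that a center of order $k$ can be computed in time polynomial in both $T$ and $m$.
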